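# On the Universality of Signatures of Linearly Separable Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every linearly separable Boolean function $t$ of $n$ variables has a unique smallest set of labelled examples distinguishing it from all the others. This set is its *signature*, and its size is the *specification number* of $t$. The members of the signature correspond to the facets of the cone of weights and thresholds representing $t$. We determine which cones arise in this way: up to wedges and pyramids, they are exactly the pointed rational polyhedral cones. We then prove a version for exponentially many facets. Given a Boolean circuit whose outputs generate a $d$-dimensional polytope around the origin, we construct in polynomial time a function whose signature consists of $n-d$ known examples and one example for each vertex of the polytope. In the final part of the paper we settle the complexity of specification, a problem raised by Anthony, Brightwell and Shawe-Taylor. It is coNP-complete to decide whether $n+1$ given examples specify a function. Given the weights, it is $\mathrm{P}^{\mathrm{NP}}$-complete to decide whether the specification number is $n+1$, and $\mathrm{PP}^{\mathrm{NP}}$-complete to compare it with a given integer. Finding a specifying set of any size is NP-hard, even when one of size $n+1$ exists. Computing the specification number remains #P-hard for polynomially bounded weights.

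## 1 Introduction

A teacher who wishes to convey a function to every consistent learner must present enough examples to exclude all its competitors [7, 15]. Anthony, Brightwell and Shawe-Taylor [2] studied this task for the linearly separable Boolean functions. They asked which functions are easiest to teach, and how hard it is to compute the number of examples needed. Behind both questions is a more basic one: what can the optimal set of examples look like? Since the examples are vertices of a cube, one might expect a rather special structure. We show that, in a precise sense, every structure permitted by rational linear algebra occurs.

### 1.1 Definitions

Let $H_n$ be the set of functions $t:\{0,1\}^n\to\{0,1\}$ for which there are $\alpha\in\mathbf R^n$ and $\theta\in\mathbf R$ with
$$\langle\alpha,x\rangle>\theta\ \text{ when } t(x)=1,\qquad \langle\alpha,x\rangle<\theta\ \text{ when } t(x)=0 .$$
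We call this condition on $(\alpha,\theta)$ the *inequality of the example* $x$. The set $C(t)\subseteq\mathbf R^{n+1}$ on which all $2^n$ inequalities hold is the *weight cone* of $t$. A set of examples *specifies* $t$ if no other member of $H_n$ agrees with $t$ on it. The least size of such a set is the *specification number* $\sigma_n(t)$.

By a *cone* we mean a non-empty subset of $\mathbf R^d$ defined by finitely many strict inequalities $\ell_i>0$, where the $\ell_i$ are linear forms. It is *pointed* if the forms have rank $d$, and *rational* if they can be chosen with integer coefficients. When no two of the inequalities are proportional, those which do not follow from the rest are the *facet inequalities*. They define the cone, and they correspond to the facets of its closure. We use the following known fact ([2, Theorem 2.11] and [1, Theorem 3.3]).

**Proposition 1.1** *Let $S(t)$, the signature of $t\in H_n$, be the set of examples whose inequalities are facet inequalities of $C(t)$. A set of examples specifies $t$ if and only if it contains $S(t)$. In particular, $\sigma_n(t)=|S(t)|\ge n+1$.* □

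### 1.2 Overview

Section 2 contains two universality theorems. Theorem 2.2 classifies the weight cones up to wedges and pyramids. Theorem 2.7 treats a $d$-dimensional polytope $P$ described by a circuit. It produces a function $t$ of polynomially many variables with
$$\sigma_n(t)-(n+1)=(\text{number of vertices of }P)-(d+1),$$
and the vertices can be read from the signature.

It is easy to make some prescribed examples belong to a signature. The difficulty is to keep the exponentially many other examples out of it. We do this by gluing together small functions which share their weights, at a cost of exactly one new facet for each new dimension.

Section 3 deduces the complexity results. One consequence is that, unless NP = coNP, the signatures of size $n+1$ have no efficiently checkable inductive description. A separate construction deals with small weights.

### 1.3 Related Work

It was conjectured in [2] that only the nested functions have specification number $n+1$. Lozin, Razgon, Zamaraev, Zamaraeva and Zolotykh [12] disproved this and asked for a description of all such functions. Operations which generate some of them are studied in [13] and by Anthony [1]. The latter paper develops the correspondence between signatures and facets, which it credits to Zuev. It leaves open the classification of the simplicial weight cones, and the existence of an output-polynomial algorithm computing the signature from the weights. The average specification number, also considered in [2], is now known to be $2n-o(1)$, by work of Anthony [1] and Xie [19].

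The closest structural result is due to Kühne [11], who showed that every rational hyperplane arrangement is a minor of a resonance arrangement. In passing to a minor one may delete unwanted hyperplanes, so this gives no control over the facets of a whole region. Universality theorems for faces of travelling salesman polytopes and for transportation polytopes were proved by Billera and Sarangarajan [3] and by De Loera and Onn [5]. We borrow three standard devices: breaking a linear constraint into short ones by binary expansion (as in [5]), packing several equations into the digits of one [8], and lifting points to a paraboloid.

For hypothesis spaces listed in full, computing specification numbers is NP-hard [15, 2]. Whether this holds for $H_n$ was asked in [2]. It is known to be NP-complete to decide whether a function given by binary weights depends on a given variable [14], but all the functions constructed here depend on all their variables. The algorithm of Boros *et al.* [4] finds all minimal positive and maximal negative examples of an increasing function, but these may greatly outnumber the signature. Counting the vertices of a general polytope given by inequalities is #P-hard [6].

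## 2 Universality of Signatures

### 2.1 Introduction

Not every rational cone is a weight cone, even after multiplication by an orthant. The cone over a pentagon, for instance, would require five vertices of a cube in one plane. One further operation removes every obstruction of this kind.

**Definition 2.1** *Let $\Delta\subseteq\mathbf R^d$ be a cone with facet inequalities $\ell_i>0$ $(1\le i\le q)$. An inflation of $\Delta$ is a cone*
$$\Big\{(\phi,s)\in\mathbf R^d\times\mathbf R^N:\ s_j>0\ (1\le j\le N),\quad \ell_i(\phi)>\sum_{j\in J_i}s_j\ (1\le i\le q)\Big\},$$
*where $J_1,\dots,J_q$ are disjoint subsets of $\{1,\dots,N\}$.* □

Each index in $J_i$ forms a *wedge* over the $i$th facet, in the sense of Klee and Walkup [9]. Each index in none of the $J_i$ forms a *pyramid*. All $N+q$ inequalities are facet inequalities, since any one can be violated alone with $s$ small. Thus inflation preserves the difference between the number of facets and the dimension. The closure of $\Delta$ is the face $s=0$ of the closure of the inflation.

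**Theorem 2.2 (Universality)** *A cone $\Delta$ of dimension $d\ge2$ has an inflation linearly equivalent to a weight cone if and only if $\Delta$ is linearly equivalent to a pointed rational cone. Given integer facet inequalities for $\Delta$, weights for a suitable function can be found in polynomial time.*

The proof occupies the next three subsections.

### 2.2 Several thresholds

We first combine functions which have the same weights but different thresholds.

**Lemma 2.3** *Let $g_1,\dots,g_K\in H_N$ be non-constant, and let*
$$Q=\{(w,\psi)\in\mathbf R^N\times\mathbf R^K:(w,\psi_j)\in C(g_j)\text{ for all }j\}.$$
*Suppose that $Q$ is non-empty and that every $w_i$ is positive throughout $Q$. For $x\in\{0,1\}^N$ and $z\in\{0,1\}^K$, let $t(x,z)$ be $0$ if $z=0$, be $g_j(x)$ if $z$ is the $j$th unit vector, and be $1$ otherwise. Write weights for $t$ as $(w,\Theta-\psi_1,\dots,\Theta-\psi_K)$, where $\Theta$ is the threshold. Then $C(t)$ is defined by*
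$$(w,\psi)\in Q,\qquad \Theta>\sum_i w_i,\qquad \Theta>\psi_i+\psi_j\quad(i\ne j),$$
*and all weights are positive on $C(t)$.*

**Proof:** The examples in which $z$ is a unit vector give the inequalities of $Q$. The example with $x$ all ones and $z=0$ gives the second condition. Those with $x=0$ and two ones in $z$ give the third.

Conversely, suppose that these conditions hold. Since $g_j$ is non-constant, $\psi_j<\sum_i w_i<\Theta$. So all weights are positive, and the remaining inequalities follow by monotonicity. □

### 2.3 Several domains

Next we allow each function to see only some of the variables. A *system* on $m$ variables is a list $f_1,\dots,f_k$ of non-constant linearly separable functions, where $f_j$ is defined on the variables in a proper subset $I_j$ of $\{1,\dots,m\}$. Its cone is
$$Q=\{(\beta,\theta)\in\mathbf R^m\times\mathbf R^k:((\beta_i)_{i\in I_j},\theta_j)\in C(f_j)\text{ for all }j\}.$$

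**Proposition 2.4 (Gluing Result)** *Suppose that $Q$ is non-empty and that every $\beta_i$ is positive throughout $Q$. Then there are $t\in H_{3m+k}$ and linear co-ordinates $(\beta,\theta,s_1,\dots,s_{2m+1})$ in which*
$$C(t)=Q\times\{s:s_1,\dots,s_{2m+1}>0\}.$$
*Each defining inequality of $Q$, and each inequality $s_i>0$, is the inequality of an example of $t$. All weights are positive on $C(t)$.*

**Proof:** Replace variable $i$ by two variables $x_i,x_i'$, with weights $\tau_i$ and $\tau_i+\beta_i$. Write $w(y)$ for the total weight of $y\in\{0,1\}^{2m}$. Define the *profile* of $y$ to be the integer $\sum_i(x_i+x_i')3^{i-1}$.

For $1\le i\le m$, define examples $p_i,q_i$ by the following values of $(x_l,x_l')$.

| | $l<i$ | $l=i$ | $l>i$ |
|---|---|---|---|
| $p_i$ | $(1,1)$ | $(0,0)$ | $(0,1)$ |
| $q_i$ | $(0,0)$ | $(1,0)$ | $(1,0)$ |

The profile of $q_i$ exceeds that of $p_i$ by one.

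We now define $k+m$ functions on $\{0,1\}^{2m}$. For $j\le k$, put $c_j=\sum_{i\in I_j}3^{i-1}$. Let $g_j$ be $0$ on profiles below $c_j$, be $1$ on profiles above $c_j$, and equal $f_j((x_i')_{i\in I_j})$ on profile $c_j$. Let $g_{k+i}$ be $1$ exactly on the profiles at least that of $q_i$.

Denote the thresholds of these functions by $\psi_1,\dots,\psi_{k+m}$, and set
$$\theta_j=\psi_j-\sum_{i\in I_j}\tau_i,\qquad s_{2i-1}=\psi_{k+i}-w(p_i),\qquad s_{2i}=w(q_i)-\psi_{k+i}.$$
Then
$$s_{2i-1}+s_{2i}=\tau_i-\sum_{l<i}(2\tau_l+\beta_l)-\sum_{l>i}\beta_l. \tag{1}$$
These equations are triangular in $\tau$, so $(\beta,\theta,s_1,\dots,s_{2m})$ are co-ordinates for $(w,\psi)$.

We claim that $(w,\psi)$ represents all the $g_j$ if and only if $(\beta,\theta)\in Q$ and $s_1,\dots,s_{2m}>0$. Necessity follows from the examples of profile $c_j$ and the examples $p_i,q_i$.

For sufficiency, we have $\beta_i>0$, and so $\tau_i>0$ by (1) and induction. Suppose that $y$ has larger profile than $y'$, and let $i$ be the largest index at which their ternary digits differ. Pair $i$ contributes at least $\tau_i$ to $w(y)-w(y')$. A pair $l>i$ contributes at least $-\beta_l$, and a pair $l<i$ at least $-(2\tau_l+\beta_l)$. By (1), *a larger profile always means a larger weight*.

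Now $g_j$, for $j\le k$, is represented correctly on profile $c_j$ and takes both values there. So it is represented correctly everywhere. Also $p_i$ is the heaviest example of its profile and $q_i$ is the lightest of the next, so $g_{k+i}$ is represented correctly. This proves the claim.

Apply Lemma 2.3 to $g_1,\dots,g_{k+m}$. As $I_j$ is proper, $c_j$ is less than the profile of $q_1$, and so $\psi_j<w(q_1)=\sum_l\tau_l$. Likewise $\psi_{k+i}<w(q_i)\le\sum_l\tau_l$. The sum of any two thresholds is therefore less than $\sum_l(2\tau_l+\beta_l)$. Hence the conditions on $\Theta$ reduce to the single inequality $s_{2m+1}>0$, where $s_{2m+1}=\Theta-\sum_l(2\tau_l+\beta_l)$. □

### 2.4 Arbitrary inequalities

We can now impose any rational inequalities on the weights.

**Theorem 2.5 (Cutting Result)** *Let $\ell_1,\dots,\ell_q$ be integer linear forms on $\mathbf R^m$, where $m\ge2$ and $q\ge1$. Put $\Delta=\{\alpha:\ell_i(\alpha)>0\text{ for all }i\}$. Let $C$ be either $\Delta$ itself, or $\{(\alpha,\theta)\in C(f):\alpha\in\Delta\}$ for some non-constant $f\in H_m$. Suppose that $C$ is non-empty and that, for some integer $R$, we have $0<\alpha_i\le R\alpha_j$ on $C$ for all $i,j$.*

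*Then there are $t\in H_n$, linear co-ordinates $(\phi,s)$ and disjoint index sets $J_1,\dots,J_q$ such that $C(t)$ is defined by*
$$\phi\in C,\qquad s_j>0\ \text{ for all } j,\qquad \ell_i(\alpha)>\sum_{j\in J_i}s_j\ \text{ for all } i.$$
*Up to positive factors, the inequalities involving $s$ and the inequalities of the examples of $f$ are all inequalities of examples of $t$. All weights are positive on $C(t)$.*

**Proof:** We build a system. It begins with $m$ variables of weights $\alpha_1,\dots,\alpha_m$, and with the function $f$ if there is one. For each $\ell=\ell_i$ we add new variables and functions as follows. We use the same letter for a variable and its weight.

Put $W=\sum_j\alpha_j$ and $\omega=\min_j\alpha_j$. Let $L$ be least such that $2^L\ge 8mR\|\ell\|_\infty$. Then
$$\ell(\alpha)\le 2^L\omega/8\quad\text{on } C. \tag{2}$$
A *program* is a sequence of steps, each introducing a new variable $r$. A step is either a copy $r:=p$ of an earlier variable, or a sum $r:=p+p'$ of two distinct earlier variables. We require every step to contribute to the output. We use two programs.

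The *upper program* computes $2^LW-\ell(\alpha)$. This form has positive integer coefficients, so $O(mL)$ steps suffice by binary expansion. The *lower program* computes $2^LW$. It first adds up the $\alpha_j$ one at a time, and then doubles the result $L$ times, each time by a copy and a sum. Call the output variables of the two programs $A$ and $B$, respectively.

Each step receives a function, with its own threshold $\vartheta$, and one more function compares the outputs. Two inequalities of each function are called *principal*.

| Step | Variables | Function | Principal inequalities |
|---|---|---|---|
| upper copy | $p,r$ | the bit of $r$ | $p<\vartheta<r$ |
| upper sum | $p,p',r$ | the bit of $r$ | $p+p'<\vartheta<r$ |
| lower copy | $p,r$ | the bit of $p$ | $r<\vartheta<p$ |
| lower sum | $p,p',r$ | majority | $r<\vartheta<p+p'$ |
| comparison | $A,B$ | the bit of $B$ | $A<\vartheta<B$ |

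Given the earlier weights, the slacks of the two principal inequalities of a step determine $r$ and $\vartheta$, and conversely. Let $\mu_r\ge1$ be the number of paths from $r$ to the output of its program. As co-ordinates $s_j$ $(j\in J_i)$, take the two slacks of each step, multiplied by $\mu_r$, together with the slack $\vartheta-A$ of the comparison.

Substituting through the programs, $A$ is $2^LW-\ell(\alpha)$ plus the sum of the co-ordinates from the upper steps. Similarly, $B$ is $2^LW$ minus the sum of those from the lower steps. The remaining slack of the comparison is therefore
$$B-\vartheta=\ell(\alpha)-\sum_{j\in J_i}s_j .$$
So the principal inequalities are exactly $s_j>0$ $(j\in J_i)$ and $\ell(\alpha)>\sum_{j\in J_i}s_j$.

Assume now that the principal inequalities hold for all $q$ forms, and that the inequalities of $f$ hold if $f$ is present. We show that all other inequalities of the system follow. Every $\ell_i(\alpha)$ is positive, so $\phi\in C$ and (2) applies. The upper variables are clearly positive.

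For a lower variable $r$, let $r^*$ be its value when the program is run exactly. Then $r^*-r$ is the sum of the slacks of the steps up to $r$, each counted once for every path from that step to $r$. Such a path extends to the output in $\mu_r$ ways, so
$$0\le\mu_r(r^*-r)\le 2^LW-B<\ell(\alpha)\le 2^L\omega/8 .$$
In the first phase of the lower program $\mu_r=2^L$, so $r>r^*-\omega/8$, while both summands of $r$ are at most $r^*-\omega$. In the second phase, a variable with $r^*=2^jW$ has $\mu_r\ge2^{L-j-1}$, so $r>3r^*/4$. Its summands, if it is a sum, are at most $r^*/2$.

Thus all weights are positive, and each lower sum exceeds both its summands. For a majority function this gives
$$0<p,\,p'<r<\vartheta<p+p'<r+p,\ r+p',$$
and all its inequalities follow. For the other functions, positivity of the weights is enough.

The cone of the system is therefore defined by the principal inequalities and those of $f$. It is non-empty, since we may take $\phi\in C$ and $s$ small. Each function sees a proper subset of the variables. The Gluing Result completes the proof, its new co-ordinates $s_j$ belonging to none of the $J_i$. □

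This construction is effective. From the forms, the integer $R$ and a rational point of $C$, it gives in polynomial time an integer point of $C(t)$ and the examples whose inequalities involve $s$. The correspondence between examples of $f$ and the associated examples of $t$ is computable in polynomial time in both directions. Since the weights are positive throughout $C(t)$, the function $t$ depends on all its variables.

**Proof of Theorem 2.2:** Weight cones are pointed and rational, and so are the faces of their closures. This gives necessity.

Conversely, let $\Delta$ be pointed and rational, and let $\ell_1,\dots,\ell_d$ be independent facet forms. Use the co-ordinates $\alpha_j=\ell_j+(\ell_1+\dots+\ell_d)$. On $\Delta$ we have $0<\alpha_i\le2\alpha_j$. Clear denominators in the facet forms, find a rational point of $\Delta$ by linear programming, and apply the Cutting Result with $C=\Delta$. □

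The *resonance arrangement* in $\mathbf R^n$ consists of the hyperplanes $\sum_{i\in I}\alpha_i=0$, for $I\neq\emptyset$. We obtain a counterpart, for regions, of Kühne's theorem.

**Corollary 2.6** *Every pointed rational cone of dimension at least $2$ has an inflation linearly equivalent to a region of a resonance arrangement.*

**Proof:** In the inflation just constructed, choose an index $j$ in none of the $J_i$. After complementing some variables, which is a linear change of $(\alpha,\theta)$, we may suppose that $s_j>0$ is the inequality of the example $0$. The relative interior of this facet lies in the hyperplane $\theta=0$, where it is a region of the resonance arrangement. It is also an inflation of the given cone. □

### 2.5 Polytopes described by circuits

A signature may be exponentially large, so it can encode much more than an explicit list of inequalities.

Let $\Gamma$ be a Boolean circuit which, on input $\xi\in\{0,1\}^r$, outputs integers $y_0(\xi)\ge1$ and $y_1(\xi),\dots,y_d(\xi)$. Put
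$$p(\xi)=(y_1(\xi),\dots,y_d(\xi))/y_0(\xi),$$
and let $P$ be the convex hull of these points. We identify $\xi$ with an integer in $[0,2^r)$. For each vertex of $P$ choose the largest input producing it, and let $\Xi$ be the set of chosen inputs.

**Theorem 2.7 (Universality for Circuits)** *Suppose that the origin is an interior point of $P$. From $\Gamma$ one can compute, in polynomial time, integer weights for a function $t\in H_n$ and a set $F$ of $n-d$ examples such that*
$$S(t)=F\cup\{x^\xi:\xi\in\Xi\}.$$
*Here $\xi\mapsto x^\xi$ is an injection into the examples outside $F$, and both it and its inverse are computable in polynomial time. In particular, $\sigma_n(t)=n-d+|\Xi|$. All weights are positive on $C(t)$.*

**Proof:** We first attach heights to the points, so that unwanted inputs will give redundant inequalities. Let $B$ be an integer of polynomial length bounding all $|y_i(\xi)|$. Distinct points $p(\xi)$ are at distance at least $B^{-2}$. Put
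$$G(\xi)=2^rB^4\|p(\xi)\|_2^2+\xi+1,\qquad h(\xi)=y_0(\xi)\lceil4G(\xi)\rceil .$$
For each $\xi\notin\Xi$ there is a convex combination $p(\xi)=\sum_i\lambda_ip(\xi_i)$, with $\xi_i\in\Xi$, such that
$$\sum_i\lambda_iG(\xi_i)\ge G(\xi)+1. \tag{3}$$
If $p(\xi)$ is a vertex, we use the largest input producing it. Otherwise any convex combination of vertices will do, because
$$\sum_i\lambda_i\|p(\xi_i)\|_2^2-\|p(\xi)\|_2^2=\sum_i\lambda_i\|p(\xi_i)-p(\xi)\|_2^2\ge B^{-4}.$$

Next we turn the computation into one equation. Take a circuit of NAND gates computing $y_0,\dots,y_d$ and $h$. For a gate with inputs $v,v'$ and output $g$, introduce a bit $g'$ and the equation $v+v'+2g+g'=3$. This determines $g$ correctly, and it determines $g'$. For each input bit $v$, introduce a bit $\bar v$ and the equation $v+\bar v=1$.

Multiply the equations by distinct powers of $6$ and add. This gives a single equivalent equation with positive coefficients, whose right-hand side we call $b$. Add two more variables, each with coefficient $b$. The result is an equation $\langle a,x\rangle=b$ on $\{0,1\}^m$, and we may assume $m\ge d+3$. Its solutions are one point $x(\xi)$ for each input, and the unit vectors $e^-,e^+$ of the two extra variables. Define
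$$f(x)=1\iff \langle a,x\rangle\ge b\ \text{ and }\ x\ne e^- .$$
The outputs are linear in their binary digits. So there are $E_0,\dots,E_d,D\in\mathbf Z^m$, zero in the two extra positions, with $\langle E_i,x(\xi)\rangle=y_i(\xi)$ and $\langle D,x(\xi)\rangle=h(\xi)$.

We now choose co-ordinates for the weights. Put
$$B'=d!\,B^d,\qquad B''=B'\sum_i\|E_i\|_1+\|D\|_1+2,\qquad M=2B''+2 .$$
Let $Z$ be the hyperplane orthogonal to $e^+-e^-$. The vectors $E_0+Ma,E_1,\dots,E_d$ lie in $Z$. They are independent, because their inner products with $x(\xi)-e^-$ are the $y_i(\xi)$ and $P$ has dimension $d$.

The hyperplane $Z$ is spanned by the vectors $Ma-D+e$, where $e$ is $0$, or $e^++e^-$, or one of the other $m-2$ unit vectors. Choose $V_1,\dots,V_q$ among these to complete a basis of $Z$, so that $q=m-d-2$. Put $V_0=Ma-D+e^+$, and write
$$\alpha=u_0(E_0+Ma)+\sum_{i=1}^du_iE_i+\sum_{j=0}^q\eta_jV_j,\qquad\theta=\langle\alpha,e^-\rangle+\rho .$$
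Let $u=(u_1,\dots,u_d)$ and $\zeta=(\rho,\eta_0-\rho,\eta_1,\dots,\eta_q)$.

The inequalities of $e^-$ and $e^+$ say that the first two entries of $\zeta$ are positive. In the inequality of $x(\xi)$, each entry of $\zeta$ has a coefficient within $1$ of $-h(\xi)$. After division by $y_0(\xi)$, that inequality reads
$$u_0+\langle u,p(\xi)\rangle>\langle\gamma(\xi),\zeta\rangle, \tag{4}$$
where every entry of $\gamma(\xi)$ lies in $[4G(\xi)-1,\,4G(\xi)+2]$ and is thus positive.

Let $C$ be the cone defined by $\zeta>0$ and by (4) for all $\xi$. It contains the point with $\zeta$ all ones, $u=0$ and $u_0$ a sufficiently large integer of polynomial length. By (3), $\sum_i\lambda_i\gamma(\xi_i)\ge\gamma(\xi)$ in every entry. Hence (4) is needed only for $\xi\in\Xi$.

We claim that all other examples of $f$ are classified correctly on $C$. There $u_0+\langle u,p\rangle>0$ for every $p\in P$, and in particular $u_0>0$. The set $\{v:1+\langle v,p\rangle\ge0\text{ for all }p\in P\}$ is bounded, and Cramer's rule bounds the entries of its vertices by $B'$. Hence $|u_i|\le B'u_0$. Writing $U=u_0+\sum_j\eta_j$, we obtain
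$$\|\alpha-MUa\|_1\le B''U,\qquad 0<\rho<U .$$
So $\langle\alpha,x\rangle-\theta$ differs from $MU(\langle a,x\rangle-b)$ by less than $MU$. It has the correct sign whenever $\langle a,x\rangle\ne b$, as claimed. Therefore $f\in H_m$ and
$$C=\{(\alpha,\theta)\in C(f):\eta_1,\dots,\eta_q>0\}.$$

The same estimate gives $|\alpha_i/(MU)-a_i|\le1/2$. We may thus apply the Cutting Result, with $R=2\max_i a_i+1$, to positive integer multiples of the forms $\eta_1,\dots,\eta_q$. Let $t$ be the resulting function, and let $x^\xi$ be the example of $t$ associated with $x(\xi)$.

After rescaling $s$, let $z$ list the co-ordinates $\rho$, $\eta_0-\rho$, all the $s_l$, and $\eta_j-\sum_{l\in J_j}s_l$ for $1\le j\le q$. There are $n-d$ of them. Then $C(t)$ is defined by
$$z>0,\qquad u_0+\langle u,p(\xi)\rangle>\langle c_\xi,z\rangle\quad(\xi\in\Xi),$$
for certain vectors $c_\xi$. Let $F$ consist of the examples giving the inequalities $z_j>0$.

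Any one of the inequalities $z_j>0$ can be violated alone, by taking $u_0$ large. For $\xi\in\Xi$, choose an affine function negative at $p(\xi)$ and positive at the other vertices, and take $z$ small and positive. This violates only the inequality of $x^\xi$. So the displayed inequalities are exactly the facet inequalities, and Proposition 1.1 completes the proof. □

There is a converse, which shows that circuits are the right level of generality. Let $(\alpha,\theta)$ be an integer point of $C(t)$, and put
$$\pi(x)=\frac{(x,-1)}{\langle\alpha,x\rangle-\theta}. \tag{5}$$
These points are distinct, lie in an affine hyperplane, and are computed by a circuit of polynomial size. By Farkas' lemma, $x\in S(t)$ exactly when $\pi(x)$ is a vertex of their convex hull.

## 3 Computational Issues

In this section a member of $H_n$ is given by an integer point of its weight cone, written in binary unless we say otherwise. We consider three problems.

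**SPECIFYING SAMPLE**
**Instance** A set of labelled examples in $\{0,1\}^n$.
**Question** Is exactly one member of $H_n$ consistent with it?

**LEAST SPECIFICATION**
**Instance** A function $t\in H_n$.
**Question** Is $\sigma_n(t)=n+1$?

**SPECIFICATION BOUND**
**Instance** A function $t\in H_n$ and an integer $k$.
**Question** Is $\sigma_n(t)\le k$?

For a circuit $\Phi(v,v')$, let $N(\Phi)$ be the number of $v$ such that $\Phi(v,v')=1$ for some $v'$. Deciding whether $N(\Phi)\le k$ is complete for $\mathrm{PP}^{\mathrm{NP}}$ [18, 16].

**Proposition 3.1** *From $\Phi$ one can compute in polynomial time a function $t\in H_n$ with $\sigma_n(t)=n+1+N(\Phi)$, together with $n+1$ members of its signature.*

**Proof:** The points $P_j=(j,\,j^2-\tfrac12)$ are in convex position, and the origin is interior to the triangle $P_{-1}P_0P_1$. Let $\Gamma$ read two leading bits followed by $v,v'$. If the leading bits are $01$, $10$ or $11$, it outputs $P_{-1}$, $P_0$ or $P_1$, respectively. If they are $00$, it outputs $P_{v+2}$ when $\Phi(v,v')=1$, and the origin otherwise.

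The resulting polygon has $3+N(\Phi)$ vertices, and the largest inputs producing $P_{-1},P_0,P_1$ are known. Apply Theorem 2.7 with $d=2$. □

**Theorem 3.2** *SPECIFYING SAMPLE is coNP-complete, even for sets of $n+1$ examples. SPECIFICATION BOUND is $\mathrm{PP}^{\mathrm{NP}}$-complete. For some $c>0$, it is NP-hard to distinguish $\sigma_n(t)=n+1$ from $\sigma_n(t)\ge2^{n^c}$.*

**Proof:** Consistency is decidable by linear programming. A consistent sample fails to specify exactly when some further example can consistently receive either label. So the first problem is in coNP. The $n+1$ examples of Proposition 3.1 specify $t$ exactly when $\Phi$ is unsatisfiable, which gives hardness.

If $x\notin S(t)$, then the point (5) is a convex combination of at most $n+1$ others, and these form a short certificate. So membership of $S(t)$ is a coNP predicate, and the second problem is in $\mathrm{PP}^{\mathrm{NP}}$. Hardness follows from Proposition 3.1.

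For the last assertion, take a formula in $v'$ alone, and let $v$ have as many bits as the formula has symbols. Then $N(\Phi)$ is zero or exponentially large, according as the formula is unsatisfiable or satisfiable. □

No weights occur in SPECIFYING SAMPLE, and the first assertion limits what any classification of the easiest functions can achieve. Suppose that the signatures of size $n+1$ were exactly those obtainable from some initial ones by a list of operations, with derivations of polynomial length that are checkable in polynomial time. These signatures would then form a set in NP, and we would have NP = coNP.

For the next two results we use a theorem of Krentel [10]: it is $\mathrm{P}^{\mathrm{NP}}$-complete to decide whether the largest satisfying assignment $v^*$ of a formula is odd. We may assume that $v=0$ is satisfying.

**Theorem 3.3** *LEAST SPECIFICATION is $\mathrm{P}^{\mathrm{NP}}$-complete. It remains hard when $\sigma_n(t)$ is known to be $n+1$ or $n+2$.*

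**Proof:** Given a formula in $k$ variables, take a circuit whose outputs are the following points:

- the origin and the two points $(-1,\pm2^{k+1})$;
- the point $(v+1,0)$, for each odd satisfying assignment $v$;
- the two points $(v+1,\pm1)$, for each even satisfying assignment $v$.

Consider the triangle with corners $(-1,\pm2^{k+1})$ and $(v^*+1,0)$. It has the origin in its interior. At abscissae between $-1$ and $v^*$ its half-height is at least $2^{k+1}/(v^*+2)\ge1$, so it contains all points arising from $v<v^*$. The convex hull of the outputs therefore has three vertices if $v^*$ is odd, and four if $v^*$ is even. Theorem 2.7 gives hardness.

For membership, we find $n+1$ linearly independent vertices among the points (5), one at a time. Choose a non-zero linear form $\lambda$ vanishing on those already found. The points span $\mathbf R^{n+1}$, so one of $\pm\lambda$ is positive on some point, and the oracle tells us which. Maximise that form over the points, breaking ties by maximising each co-ordinate in turn. This can be done by binary search with an NP oracle, and it yields a new, independent vertex.

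Finally, $\sigma_n(t)=n+1$ exactly when no $\pi(x)$ has a negative co-ordinate in the resulting basis. That is one more query. □

**Theorem 3.4** *Unless P = NP, no polynomial-time algorithm produces a specifying set for every given $t$ with $\sigma_n(t)=n+1$. In particular, the signature cannot be computed in output-polynomial time.*

**Proof:** Take $d=1$ and a circuit whose outputs are $-1$, $0$, and $v+1$ for each satisfying assignment $v$. Then $P=[-1,v^*+1]$, and Theorem 2.7 gives $t$ with $\sigma_n(t)=n+1$. Every specifying set contains an example $x^\xi$ with $p(\xi)=v^*+1$. Decoding the examples in the set therefore reveals $v^*$. □

Large weights are needed in Theorems 3.3 and 3.4. If the weights are written in unary, then $\langle\alpha,x\rangle$ takes polynomially many values. For each value, the optimisations in the proof of Theorem 3.3 are linear in $x$ and can be done by dynamic programming. So signatures of size $n+1$ can then be recognised and found in polynomial time. Computing the specification number in general, however, remains hard.

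For a simple graph $G=(V,E)$ with $E\ne\emptyset$, let $e(X)$ be the number of edges inside $X\subseteq V$, and put
$$Z(G)=\sum_{X\subseteq V}2^{|E|-e(X)}.$$

**Proposition 3.5** *From $G$ one can compute in polynomial time a function $t\in H_n$, with weights bounded by a polynomial in $n$, such that $\sigma_n(t)=2Z(G)+2|E|-1$.*

**Proof:** Let $V=\{1,\dots,\nu\}$, and take one variable for each vertex and each edge. Put $a_i=7\nu^3+2\nu i^2+i$, and put $a_e=a_i+a_j$ for $e=ij$. The sum $a_i+a_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$. It lies strictly between $14\nu^3$ and $21\nu^3$. So the only sets of variables of total weight $a_e$ are $\{e\}$ and $\{i,j\}$.

Partition $\{0,1\}^{V\cup E}$ according to the value of $\langle a,x\rangle$, and order the classes by this value. Split each class $\{\{e\},\{i,j\}\}$ into two singletons, with $\{e\}$ first. Call the resulting blocks $D_0,\dots,D_K$. For $1\le l\le K$, let $g_l$ be the indicator of $D_l\cup\dots\cup D_K$. The cone $Q$ of Lemma 2.3 is then defined by
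$$w(x)<\psi_l<w(y)\qquad(x\in D_{l-1},\ y\in D_l,\ 1\le l\le K). \tag{6}$$
These inequalities imply that all weights are positive, since $D_0=\{0\}$. They also imply $w_e<w_i+w_j$ for each edge.

Conversely, suppose that $u$ satisfies $u_e<u_i+u_j$ for every edge. Then $w=\Lambda a+u$ extends to a point of $Q$ for all large $\Lambda$. In particular, we may take $u_i=0$, $u_e=-2$ and $\Lambda=2|E|+2$, with odd integer thresholds.

Let $t$ be the function given by Lemma 2.3. The point just described, with $\Theta$ twice the sum of the entries of $w$, represents $t$ with polynomially bounded weights. The thresholds can be computed by dynamic programming.

On $Q$ the $\psi_l$ are increasing. For any edge $e$, the set $\{e\}$ weighs less than $\psi_{K-1}$ and its complement weighs less than $\psi_K$. So the conditions on $\Theta$ reduce to $\Theta>\psi_{K-1}+\psi_K$. Hence $\sigma_n(t)$ is one more than the number of facets of $Q$.

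Consider an inequality $\psi_l<w(y)$ in (6). It is a facet inequality if $y$ is the unique lightest member of its block at some point of $Q$, for we may then raise $\psi_l$ just past $w(y)$. This covers all singleton blocks.

Call $y$ *reduced* if no edge $e=ij$ has $y_i=y_j=1$ and $y_e=0$. There are $Z(G)$ reduced examples. Suppose that $y$ lies in an unsplit class.

If $y$ is not reduced, replacing $i,j$ by $e$ gives a lighter member of the same block. So the inequality of $y$ follows from the others.

If $y$ is reduced, put $u_i=-1$ or $3$ according as $y_i=1$ or $0$, and put $u_e=-3$ or $1$ according as $y_e=1$ or $0$. Then $u_e<u_i+u_j$ for every edge, and $y$ uniquely minimises $\langle u,x\rangle$ on the cube. So $y$ gives a facet.

Each split class contributes two facets of this type and contains one reduced example. The example $0$ is reduced and contributes none. There are thus $Z(G)+|E|-1$ facets of the form $\psi_l<w(y)$. The same argument, using heaviest members and examples whose complements are reduced, gives equally many of the form $w(x)<\psi_l$. □

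**Theorem 3.6** *For functions with weights written in unary, computing $\sigma_n(t)$ is #P-hard. For some $c>0$, estimating it within a factor $2^{n^c}$ is NP-hard.*

**Proof:** The sum $Z(G)$ gives each edge the factor $1$ if both its ends are in $X$, and $2$ otherwise. Form $G_k$ by replacing each edge by $k$ internally disjoint paths of length two. Summing over the middle vertices gives
$$Z(G_k)=\sum_{X\subseteq V}\big(8^{e_0(X)}6^{e_1(X)}5^{e_2(X)}\big)^k,$$
where $e_i(X)$ counts the edges of $G$ with $i$ ends in $X$. Distinct triples $(e_0,e_1,e_2)$ give distinct bases, and there are at most $(|E|+1)^2$ triples. Solving a Vandermonde system therefore gives the number of $X$ with $e_2(X)=0$. This is the number of independent sets of $G$, which is #P-hard to compute [17].

For the second assertion, let $G$ have $\nu$ vertices and independence number $\iota$. Form $G'$ by replacing each vertex by a class of $r=\nu^7$ vertices, and each edge by a complete bipartite graph. Consider
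$$Z'=2^{-|E(G')|}Z(G')=\sum_X2^{-e(X)}.$$
The subsets of a largest independent set give $Z'\ge2^{r\iota}$.

Call a class *heavy* if it contains at least $\nu^4$ members of $X$. The sets $X$ with two adjacent heavy classes contribute at most $2^{r\nu}2^{-\nu^8}=1$ in total. The other sets number at most $2^\nu\,2^{r\iota}\,r^{\nu^5}$. Hence $\log_2Z'=r(\iota+o(1))$ as $\nu\to\infty$.

The function which Proposition 3.5 associates with $G'$ has specification number between $2Z(G')$ and $4Z(G')$. For large $\nu$, an estimate within a factor $2^{r/4}$ therefore determines $\iota$, which is NP-hard to compute [8]. Since $n$ is polynomial in $r$, the result follows. □

## 4 Conclusions and Further Work

We have shown that, up to wedges and pyramids, the only restrictions on a weight cone are that it be pointed and rational. Finding a signature is equivalent to finding the vertices of a polytope described by a circuit. This answers the complexity question of [2] and, unless P = NP, the question of [1] on output-polynomial algorithms. It also shows that a teacher who knows the weights may be unable to teach a function efficiently, even when $n+1$ examples suffice.

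Several questions remain. Our classification allows $n$ to grow, and we have not tried to minimise the polynomial overhead. Can Theorem 2.7 be proved with $n$ linear in the size of the circuit? For polynomially bounded weights, Theorem 3.6 shows that the signature is hard to count, but it leaves open whether the signature can be listed in output-polynomial time. Finally, our linear equivalences need not preserve integer points. A version which did so would extend universality to the sets of integer weights representing a function.
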